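# Maximizing Information Adoption without Submodularity in Undirected Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the information adoption framework of Jin et al., a message spreads by an independent cascade, and each user then adopts it according to a function of her active neighborhood. Their approximation guarantee requires these functions to be submodular, which excludes every user who needs reinforcement from several friends. We remove this requirement on undirected networks whose edge probabilities are at least a constant $p>0$. For arbitrary monotone adoption functions and arbitrary degrees, we prove that the adoption spread of any $k$ seeds equals a fixed coverage function, up to a factor $1-\epsilon$ and an additive term $O_{p,\epsilon}(k)$. A polling algorithm therefore finds, in polynomial time, $k$ seeds with adoption at least $(1-1/e-\epsilon)OPT-O_{p,\epsilon}(k)$. Its ratio tends to $1-1/e-\epsilon$ as the optimal number of adopters per seed grows. Unless $NP\subseteq BPP$, no constant ratio is possible with an additive loss $o(k)$, and the guarantee fails if the two directions of an edge may have different probabilities.

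**Keywords:** Social network; Information adoption; Complex contagion; Percolation; Approximation algorithm

## 1 Introduction

The theory of influence maximization rests on diminishing returns. When every user responds submodularly to her active neighbors, the expected spread is submodular, and greedy selection achieves the ratio $1-1/e-\epsilon$ [12, 15]. Costly decisions often behave differently. A person may ignore one recommendation and act on the third, which is known as *complex contagion* [7]. With such responses, influence maximization is NP-hard to approximate within $n^{1-\epsilon}$ [12].

Jin et al. [11] proposed to separate **information propagation** from **information adoption**. The message travels by the Independent Cascade (IC) model, and a second stage decides who adopts. This is a natural setting for complex contagion, because forwarding a message is cheap even when acting on it is not. However, their analysis returns to diminishing returns. They show that the objective is submodular on all networks exactly when the adoption functions are, and their guarantee covers only that case. Their counterexample for the other functions uses edges of probability zero. The following example suggests why this matters.

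**Motivating Example:** *Dana readily forwards news about an energy cooperative, but she will join only when three friends are talking about it. Three separate cascades might each reach one of these friends, so that their seeds convince her jointly. But Dana is also a channel between the three friends. Cascades that meet at her have a chance to merge, and then one seed would have sufficed.*

At a single user, merging has only constant probability, so the objective is not submodular. We show that over a whole undirected network the effect is far stronger: when there are many adopters per seed, almost none of them needs more than one seed.

Let $F(S)$ be the expected number of adopters for a set $S$ of $k$ seeds. Let $\Phi(S)$ be the expected number who would adopt in response to some single seed of $S$. The function $\Phi$ is always a coverage function. On undirected networks with edge probabilities at least $p$, and for arbitrary monotone adoption functions, our contributions are as follows.

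- We prove that, for every $S$ and every integer $J\ge1$,
$$0\le F(S)-\Phi(S)\le \frac{6F(S)}{\sqrt{p^3J}}+\frac{2^{J+2}k}{p^2}.$$
The bound does not depend on the size of the network, its degrees, or the adoption functions (Theorem 4.1).

- We give a polling algorithm with adoption at least $(1-1/e-\epsilon)OPT-C_{p,\epsilon}k$ (Theorem 5.2). For fixed $p$, its running time matches the bound stated in [11] for submodular adoption. The constant $C_{p,\epsilon}$ is exponential in $p^{-3}\epsilon^{-2}$ in general. It is polynomial in $1/p$ and $1/\epsilon$ when each user needs a bounded number of active neighbors.

- We show that, unless $NP\subseteq BPP$, the additive loss cannot be $o(k)$ for any constant ratio, and symmetry of the probabilities cannot be dropped (Theorems 3.1 and 3.2).

## 2 Related Work

Earlier work falls into two groups: algorithms for seed selection, and results on percolation clusters.

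For seed selection, Kempe et al. [12] introduced the submodular approach. Bhagat et al. [4] distinguished influence from product adoption, and Jin et al. [11] formulated the framework used here. Polling is due to Borgs et al. [5], and we search for the sample size in the manner of Tang et al. [21]. Seddighin [20] and Zhang [23] recently obtained nearly linear time for every budget. Khanna and Lucier [13] showed that greedy selection slightly beats $1-1/e$ for ordinary influence on undirected networks. All these guarantees concern submodular objectives.

When the non-submodular response drives the propagation itself, strong hardness persists even on highly structured networks [19]. Sandwich approximation [14] optimizes submodular bounds on the objective and gives a data-dependent ratio. The closest instance is the work of Wang et al. [22] on activity maximization, where the lower bound counts edges whose endpoints are activated by the same seed. Our function $\Phi$ applies that idea to general adoption. What we add is a worst-case proof that this lower bound is asymptotically exact.

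For percolation, the fact that large clusters seldom touch underlies the uniqueness of the infinite cluster. Burton and Keane [6] argue by modifying a few edges and counting branch points, and Theorem 4.2 is a direct use of their method. Aizenman, Kesten and Newman [1] use a fluctuation argument, later developed into Hutchcroft's two-ghost inequality [10]. Theorem 4.3 adapts it, using a decision-tree step as in [17]. Alon, Benjamini and Stacey [2] study uniqueness on finite graphs.

The fluctuation argument compares the number of contacts with the number of *active* nodes. That is not enough here, since the adopters may be a tiny subset of the active nodes, selected by the cascade itself. Theorem 4.1 handles such subsets by counting branch points of randomly sampled subtrees at many scales.

## 3 A Framework with Arbitrary Adoption Rules

In this section we fix the model, list some special cases, and show which guarantees are impossible.

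### 3.1 Model & Maximization Task

The network is an undirected graph $G=(V,E)$ with $n\ge2$ nodes and $m$ edges. The set $U_v$ consists of $v$ and its neighbors.

**Propagation Stage.** Each edge $e$ is *live* with probability $p_e$, independently, and *dead* otherwise. The live edges form a graph $g$, whose components are called *clusters*. Write $C(s)$ for the cluster of $s$. A cluster is *seeded* if it meets the seed set $S$, and the active set $A$ is the union of the seeded clusters. This is the IC model with the same probability in both directions, since a cascade tries each edge at most once. Put $I(S)=\mathbb E|A|$.

**Assumption 1.** *Every edge satisfies $p_e\ge p$, where $p>0$.*

Consequently, whenever $e$ is dead in $g$,
$$\Pr[g]\le\frac{1-p}{p}\Pr[g+e]. \tag{3.1}$$

**Adoption Stage.** Each node has a function $f_v:2^{U_v}\to[0,1]$ and an independent threshold $\theta_v$, uniform on $(0,1]$. It *adopts* if $f_v(A\cap U_v)\ge\theta_v$. The adoption spread is
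$$F(S)=\sum_{v\in V}\mathbb E\,f_v(A\cap U_v).$$

**Assumption 2.** *Every $f_v$ is nondecreasing, and $f_v(\emptyset)=0$.*

**Problem 1.** *Given the network, the adoption functions and a budget $1\le k\le n$, find $k$ seeds that maximize $F$.*

Both assumptions are in force unless we say otherwise. Table 1 collects the notation.

Table 1: Notation

| Notation | Description |
|---|---|
| $g$, $C(s)$ | live-edge graph, cluster of $s$ |
| $A$, $I(S)$ | active set, its expected size |
| $F(S)$ | expected number of adopters |
| $\Phi(S)$ | solo spread (Section 4.1) |
| $B(S)$ | expected number of border nodes that adopt (Section 4.1) |
| $OPT$, $\Phi^*$ | maxima of $F$ and $\Phi$ over sets of size $k$ |

### 3.2 Special Cases

Every monotone submodular adoption function with $f_v(\emptyset)=0$ is allowed, including those for influence maximization and information coverage. So are majority rules, unanimity, and S-shaped response curves. In the *$r$-threshold rule*, on a graph without isolated nodes, $v$ adopts when at least $\min(r,\deg v)$ of its neighbors are active.

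Submodularity already fails on a path $a,v,b$ with probability $p$ on both edges. Suppose that only $v$ can adopt, and that it needs both neighbors. Then $F(\{a\})=F(\{b\})=p^2$, whereas $F(\{a,b\})=1$.

### 3.3 Computational Complexity

We first show that the problem is hard when there are few adopters per seed.

**Theorem 3.1.** *Fix $p\in(0,1)$ and $\alpha\in(0,1)$. There is a constant $c>0$ for which it is NP-hard to distinguish $OPT\ge ck$ from $OPT\le\alpha ck$. This holds on graphs of bounded degree with $p_e=p$ on every edge and with $0/1$ adoption functions given by tables.*

*Proof.* A Label Cover instance consists of a graph $(X,H)$, an alphabet $\Sigma$, and a relation $R_{xy}\subseteq\Sigma^2$ for each edge $xy\in H$. For every $\delta>0$ there are constants $d$ and $|\Sigma|$ such that the following is NP-hard on $d$-regular instances [3, 9, 18]: decide whether some labeling satisfies every edge, or no labeling satisfies more than a fraction $\delta$ of them. (The usual biregular instances become regular, with the same value, when each vertex is replaced by as many twins as its degree.)

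For each $(x,a)\in X\times\Sigma$, create a *block* of $b$ nodes that never adopt. For each $xy\in H$, create a node $z_{xy}$ adjacent to all nodes in the blocks of $x$ and of $y$. It adopts exactly when the blocks $(x,a)$ and $(y,a')$ are entirely active for some $(a,a')\in R_{xy}$. Put $k=b|X|$ and $c=d/(2b)$, so that $|H|=ck$.

If a labeling satisfies every edge, seeding its blocks gives $F=|H|$.

Suppose instead that the value is at most $\delta$, and fix any $k$ seeds. Call a block *chosen* if more than half of its nodes are seeds. Block nodes have degree $d$ and are pairwise nonadjacent, so they are isolated in $g$ independently, each with probability $(1-p)^d$. Hence a block that is not chosen is entirely active with probability at most
$$\xi=\big(1-(1-p)^d\big)^{b/2}.$$

There are at most $2|X|$ chosen blocks. For any $L\ge1$, the vertices with more than $L$ chosen blocks therefore meet at most $4|H|/L$ edges. Label every other vertex by a random chosen block, if it has one. This shows that at most $\delta L^2|H|$ of the remaining edges have a satisfying pair of chosen blocks. For any other edge, adoption requires an entirely active block that is not chosen. Thus
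$$F(S)\le\big(4/L+\delta L^2+2|\Sigma|\xi\big)|H|.$$
Choose $L$, then $\delta$, then $b$, so that each of the three terms is at most $\alpha/3$. ∎

The value $F(S)$ can be estimated by simulation. So, unless $NP\subseteq BPP$, no polynomial-time algorithm guarantees $F(S)\ge\alpha\,OPT-o(k)$ for any constant $\alpha>0$.

Without symmetry, the problem stays hard even when there are many adopters per seed. We adapt the Set Cover reduction of [12].

**Theorem 3.2.** *Suppose that the two directions of an edge may have different probabilities, each equal to $1/2$ or $1$. For every $\delta>0$, it is NP-hard to distinguish $OPT\ge n^{1-\delta}$ from $OPT\le1$, even when $k\le n^\delta$.*

*Proof.* Take a Set Cover instance in which every element lies in some set, and in which the numbers of sets and elements and the budget $k$ are at most $N$. A *valve* is a path of $\ell\ge2$ edges with new interior nodes, with forward probability $1$ and backward probability $1/2$.

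Create a node for each set and each element, and a valve from each set to each of its elements. Add $M=N^c$ *customers*, with $\ell$ valves from each element to each customer. A customer adopts when all its neighbors are active, and nobody else adopts. Choose $\ell=O(\log N)$ with $2^\ell\ge M(t+1)$, where $t\le N^2+MN\ell$ is the number of valves. For a large constant $c$ and large $N$, we have $M\ge n^{1-\delta}$ and $k\le n^\delta$.

A cover of size $k$ makes all $M$ customers adopt. Suppose that there is no such cover, and fix $k$ seeds. To a seed at a set, or inside a valve leaving it, assign that set. To a seed at an element, or inside a valve leaving it, assign any set containing that element. The assigned sets miss some element $x$. Thus there is no seed at $x$, at a set containing $x$, or inside a valve incident to any of these nodes.

It follows that $x$ can become active only if a whole valve is traversed backward, which has probability at most $t2^{-\ell}$. If $x$ is inactive, a customer can adopt only by activating its $\ell$ neighbors on the valves from $x$ itself. These $\ell$ backward arcs are all live with probability $2^{-\ell}$. Hence $F(S)\le M(t+1)2^{-\ell}\le1$. ∎

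Assumption 1 cannot be omitted either. Let every probability be zero, join $M$ customers to all the set nodes, and let a customer adopt when its active neighbors form a cover. Then it is NP-hard to decide whether $OPT$ is $M$ or $0$.

## 4 Approximate Submodularity of the Adoption Spread

Throughout this section, $S$ is a fixed set of $k\ge1$ seeds.

### 4.1 Solo Spread and Borders

Define the *solo spread* by
$$\Phi(S)=\sum_{v\in V}\mathbb E\max_{s\in S}f_v\big(C(s)\cap U_v\big),\qquad\Phi(\emptyset)=0.$$
A *border edge* is an edge of $G$ whose endpoints lie in different seeded clusters. It is necessarily dead. Its endpoints are *border nodes*. Let $B(S)$ be the expected number of border nodes that adopt.

**Lemma 4.1.** $0\le F(S)-\Phi(S)\le B(S)/p$.

*Proof.* The first inequality follows from monotonicity. Call $v$ *contested* if $U_v$ meets two or more seeded clusters. If $v$ is not contested, then $A\cap U_v=C(s)\cap U_v$ for some seed $s$. So $F(S)-\Phi(S)$ is at most the expected number of contested adopters. The active contested nodes are exactly the border nodes, and it remains to count the inactive ones.

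Fix $v\notin S$, the thresholds, and the states of all edges not incident to $v$. Let $u$ be the first neighbor of $v$, in a fixed order, that is joined to $S$ by a live path avoiding $v$. If there is none, $v$ cannot be contested.

Suppose that $v$ is an inactive contested adopter in $g$. Then $uv$ is dead. Making it live attaches the seedless cluster of $v$ to the cluster of $u$, and changes no other seeded cluster. Thus $v$ is a border node in $g+uv$, and by monotonicity it still adopts. The map $g\mapsto g+uv$ is injective, so (3.1) gives
$$\Pr[v\text{ is an inactive contested adopter}]\le\frac{1-p}{p}\Pr[v\text{ is a border node and adopts}].$$
Add the active case and sum over $v$. ∎

To count border nodes we use spanning forests. Fix an order on $E$. Let $T(g)$ be the forest on $A$ obtained by scanning the live edges inside $A$ in this order and keeping those that close no cycle.

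**Observation 1.** *If $e$ is a border edge of $g$, then $g$ and $g+e$ have the same active set, and hence the same adopters for given thresholds. Moreover, $T(g+e)=T(g)+e$.*

*Proof.* Both endpoints of $e$ are already active. The edge $e$ lies on no cycle of $g+e$, so the scan keeps it and treats every other edge as before. ∎

For $S\subseteq K\subseteq A$, the *skeleton* $\mathrm{Sk}(g,K)$ is the union of $K$ and all paths of $T(g)$ between nodes of $K$. It meets every tree of $T(g)$ in a nonempty subtree. A node of the skeleton is a *junction* if it belongs to $K$ or has skeleton degree at least three.

**Observation 2.** *At most $|K|$ nodes have skeleton degree at least three. The skeleton degrees of the junctions sum to at most $4|K|$.*

*Proof.* All leaves and isolated nodes of the skeleton belong to $K$, and a forest has no more nodes of degree at least three than leaves. Every non-junction has degree two. Suppressing these nodes leaves a forest on at most $2|K|$ nodes, with their degrees unchanged. ∎

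### 4.2 The Main Inequality

We grow a skeleton from the seeds and a random sample of the adopters. Few border nodes can be close to it, because making their border edges live produces configurations from which the edge is easy to identify. For most sampling rates, few adopters are far from it.

**Theorem 4.1.** *Under Assumptions 1 and 2, on any undirected graph, every set $S$ of $k$ seeds and every integer $J\ge1$ satisfy*
$$0\le F(S)-\Phi(S)\le\frac{6F(S)}{\sqrt{p^3J}}+\frac{2^{J+2}k}{p^2}.$$

*Proof.* Write $F=F(S)$. Let $W$ be the set of active adopters, so $\mathbb E|W|\le F$. Fix $q\in(0,1)$ and mark each node with probability $q$, independently of everything else. Let $K$ consist of $S$ and the marked nodes of $W$. Then $\mathbb E|K|\le k+qF$.

For $v\in W$, follow the path of $T(g)$ from $v$ to $\mathrm{Sk}(g,K)$. Let $\mathrm{dep}(v)$ be the number of nodes of $W$ on this path that lie outside the skeleton. Thus $\mathrm{dep}(v)=0$ exactly when $v$ is on the skeleton.

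*Step 1: border nodes of a given depth.* We claim that, for each integer $i\ge0$,
$$\mathbb E\,\big|\{v\in W:\ v\text{ is a border node},\ \mathrm{dep}(v)=i\}\big|\le\frac4p(k+qF). \tag{4.1}$$

Fix the thresholds and the marks. For each pair $(g,v)$ counted on the left, choose a border edge $e=vu$ and put $g'=g+e$. By Observation 1, $g'$ has the same sets $W$ and $K$ as $g$, and $T(g')=T(g)+e$.

Let $y$ and $y'$ be the nodes of $\mathrm{Sk}(g,K)$ nearest to $v$ and $u$ in their respective trees. Then $\mathrm{Sk}(g',K)$ consists of $\mathrm{Sk}(g,K)$ and one new path $P$, which runs from $y$ to $v$, across $e$, and from $u$ to $y'$. The interior nodes of $P$ lie outside $K$ and have skeleton degree two, so they are not junctions. The node $y$ is a junction of the new skeleton: either $y\in K$, or it had degree at least two and has gained an edge.

The pair $(g,v)$ can be recovered from $g'$, the junction $y$, and the first edge of $P$.

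- If $i=0$, then $v=y$ and $e$ is that first edge.
- If $i\ge1$, leave $y$ along that edge and continue through skeleton nodes of degree two. The $i$-th node of $W$ after $y$ is $v$, and the next edge is $e$.

In both cases $g=g'-e$. By Observation 2, each $g'$ therefore arises from at most $4|K|$ pairs, where $K$ is computed in $g'$. By (3.1), $\Pr[g]\le\Pr[g']/p$. Summing over $g'$ and averaging over thresholds and marks proves (4.1).

*Step 2: the total depth.* Orient the edges of $T(g)$ outside the smaller skeleton $\mathrm{Sk}(g,S)$ toward it. Let $W_0$ be the set of nodes of $W$ outside $\mathrm{Sk}(g,S)$. For $x\in W_0$, let $w_x$ be the number of nodes of $W$ in the subtree below $x$, including $x$. Neither $W_0$ nor $w_x$ depends on the marks or on $q$.

The subtree below $x$ contains no seed. So $x$ lies outside $\mathrm{Sk}(g,K)$ exactly when none of those $w_x$ nodes is marked. In that case $x$ contributes one to the depth of each of them, and to no other depth. Hence
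$$\mathbb E\sum_{v\in W}\mathrm{dep}(v)=\mathbb E\sum_{x\in W_0}w_x(1-q)^{w_x}\le\mathbb E\sum_{x\in W_0}w_xe^{-qw_x}.$$

Let $D\ge1$ be an integer. At most $D^{-1}\sum_v\mathrm{dep}(v)$ nodes have depth at least $D$. Applying (4.1) to the depths $0,\dots,D-1$ gives
$$B(S)\le\frac{4D}{p}(k+qF)+\frac1D\,\mathbb E\sum_{x\in W_0}w_xe^{-qw_x}. \tag{4.2}$$

*Step 3: averaging over scales.* Put $\eta=\sqrt{p/(2J)}$. Apply (4.2) with $D=2^j$ and $q=\eta2^{-j}$, for $j=0,\dots,J-1$. For a fixed $w>0$, write $t_j=\eta w2^{-j}$. The intervals $(t_j/2,t_j]$ are disjoint, so
$$\sum_{j=0}^{J-1}\frac{w}{2^j}e^{-t_j}=\frac1\eta\sum_{j=0}^{J-1}t_je^{-t_j}\le\frac2\eta\sum_{j=0}^{J-1}\int_{t_j/2}^{t_j}e^{-t}\,dt\le\frac2\eta.$$
Since $\mathbb E|W_0|\le F$, the average of the $J$ inequalities gives
$$B(S)\le\frac{2^{J+2}k}{pJ}+\frac{4\eta F}{p}+\frac{2F}{\eta J}=\frac{2^{J+2}k}{pJ}+\frac{4\sqrt2\,F}{\sqrt{pJ}}.$$
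Lemma 4.1 and $4\sqrt2<6$ complete the proof. ∎

For fixed $p$ and $F(S)\ge2k$, the choice $J=\lceil\frac12\log_2(F(S)/k)\rceil$ yields
$$\frac{\Phi(S)}{F(S)}\ge1-O_p\!\left(\frac1{\sqrt{\log(F(S)/k)}}\right),$$
uniformly over all graphs, adoption functions and seed sets.

### 4.3 Two Bounds with Polynomial Constants

The convergence in Theorem 4.1 is slow. The next bound gives up a constant factor in exchange for a small additive term.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, $F(S)\le\Phi(S)/p^2+k/p^3$.*

*Proof.* Fix $v$ and condition on $g-v$. Let $r_v$ be the number of clusters of $g-v$ that contain both a seed and a neighbor of $v$. Choose $\min(r_v,3)$ of these clusters, and one edge from $v$ to each.

Suppose that $r_v\le2$. Let $g^+$ be $g$ with the chosen edges made live. In $g^+$, all active nodes of $U_v$ lie in the cluster of $v$. So the value $\max_sf_v(C(s)\cap U_v)$ in $g^+$ is at least the value $f_v(A\cap U_v)$ in $g$. The graph $g^+$ is distributed as $g$ conditioned on an event of probability at least $p^2$. Therefore the cases $r_v\le2$ contribute at most $\Phi(S)/p^2$ to $F(S)$.

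Suppose that $r_v\ge3$. With probability at least $p^3$, all three chosen edges are live. Then $v$ separates three seeds of its cluster from one another, so it has degree at least three in $\mathrm{Sk}(g,S)$. Observation 2 gives $p^3\sum_v\Pr[r_v\ge3]\le k$. These cases contribute at most $k/p^3$. ∎

The second bound is the stronger one when adopters are not rare among the active nodes.

**Theorem 4.3.** *Under the assumptions of Theorem 4.1, $F(S)-\Phi(S)\le6p^{-2}\sqrt{k\,I(S)}$.*

*Proof.* Let $Z$ be the number of border edges, and let $x_e$ indicate that $e$ is live. The number of seeded clusters is $\kappa=\sum_{s\in S}h_s$, where $h_s=1/|C(s)\cap S|$. Making a dead edge live lowers $\kappa$ by one if it is a border edge, and otherwise leaves $\kappa$ unchanged. Hence $\mathbb E[\kappa(p_e-x_e)]=p_e\Pr[e\text{ is a border edge}]$, and
$$p\,\mathbb EZ\le\sum_{s\in S}\mathbb E\Big[h_s\sum_{e\in E}(p_e-x_e)\Big]. \tag{4.3}$$

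Fix $s$. Discover $C(s)$ by testing, one at a time, untested edges from a reached node to an unreached node. Exactly $|C(s)|-1$ tests succeed. Let $\Lambda_s$ be the sum of $p_e$ over the tested edges. The outcomes determine $h_s$, and the untested edges keep their original distribution. So the term for $s$ in (4.3) equals $\mathbb E[h_s(\Lambda_s-|C(s)|+1)]$.

For $\lambda>0$, put
$$Y_s=\frac{\lambda}{1+\lambda}\Lambda_s-\lambda\big(|C(s)|-1\big).$$
Since $1-\exp(-\lambda)\ge\lambda/(1+\lambda)$, each test satisfies $\mathbb E\exp\big(\frac{\lambda}{1+\lambda}p_e-\lambda x_e\big)\le1$. The product of these factors along the search is a supermartingale with at most $m$ steps, so $\mathbb E\exp(Y_s)\le1$.

By the definition of $Y_s$,
$$\Lambda_s-|C(s)|+1\le\lambda|C(s)|+(1+1/\lambda)Y_s.$$
Also $h_sY_s\le\exp(Y_s)$ and $\sum_sh_s|C(s)|=|A|$. Thus (4.3) gives
$$p\,\mathbb EZ\le\lambda I(S)+(1+1/\lambda)k.$$
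Take $\lambda=\sqrt{k/I(S)}$. As $I(S)\ge k$, the right side is at most $3\sqrt{kI(S)}$. Finally, $B(S)\le2\,\mathbb EZ$, and Lemma 4.1 applies. ∎

**Remark.** Small probabilities are harmless when they come from limited attention. Suppose that each edge is *noticed* by its two endpoints with an arbitrary probability, that only noticed edges can be live, and that they are live independently with probability at least $p$. Suppose also that users ignore neighbors across unnoticed edges. Conditioning on the noticed edges gives an instance of our model. Theorems 4.1–4.3 then follow by averaging, using concavity for the last one.

## 5 A Polling Based Algorithm for Arbitrary Adoption Rules

By Section 4, it suffices to maximize $\Phi$. We assume that $f_v(Y)$ can be evaluated in time $O(1+|Y|)$.

### 5.1 An Unbiased Estimate of $\Phi(S)$

The poll of [11] keeps one set for each node of $U_v$. Ours keeps a single set, consisting of the nodes that would convince $v$ on their own.

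**Algorithm 1** Solo poll

```
1: Choose v uniformly from V and θ uniformly from (0,1].
2: Sample a live-edge graph and find the clusters that meet U_v.
3: Return the union R of those clusters C with f_v(C ∩ U_v) ≥ θ.
```

The sets $C\cap U_v$ are disjoint, so a poll takes time $O(n+m)$.

**Theorem 5.1.** *For independent polls $R_1,\dots,R_M$,*
$$\widehat\Phi(S)=\frac nM\,\big|\{i:R_i\cap S\ne\emptyset\}\big|$$
*is an unbiased estimator of $\Phi(S)$. Both $\Phi$ and $\widehat\Phi$ are weighted coverage functions, and hence are monotone and submodular.*

*Proof.* A poll meets $S$ exactly when $\max_{s\in S}f_v(C(s)\cap U_v)\ge\theta$. Averaging over $\theta$, $g$ and $v$ gives $\Pr[R\cap S\ne\emptyset]=\Phi(S)/n$. Both functions are thus nonnegative combinations of indicators of the form $\mathbf 1[R\cap S\ne\emptyset]$. ∎

### 5.2 Seed Set Selection

Algorithm 2 runs greedy selection on the polls, halving a guess $L$ for the optimum until the sample is large enough.

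**Algorithm 2** Seed selection

```
1: Set γ = ε/8 and L = n.
2: Draw M = ⌈3(k+4) n ln n / (γ² L)⌉ fresh polls.
3: Build S by adding, k times, a new node that lies in the
   largest number of polls not yet met by S.
4: If the estimate of Φ(S) is at least L, or if L ≤ k, return S.
5: Halve L and go to line 2.
```

**Theorem 5.2.** *Consider an undirected network that satisfies Assumptions 1 and 2. Let $0<\epsilon\le1/4$, and let $S^*$ be an optimal seed set. With probability at least $1-1/n$, Algorithm 2 runs in time*
$$O\!\left(\frac{kn(n+m)\log n}{p^3\epsilon^2\max(OPT,k)}\right)$$
*and returns a set $S$ of $k$ seeds that satisfies all of the following:*

*(a) $F(S)\ge(1-1/e-\epsilon)\,OPT-C_{p,\epsilon}k$, where $C_{p,\epsilon}=2^{O(p^{-3}\epsilon^{-2})}$;*

*(b) $F(S)\ge(1-1/e-\epsilon)\,OPT-4p^{-2}\sqrt{k\,I(S^*)}$;*

*(c) $F(S)\ge p^2\,OPT/2-k/p$.*

*Proof.* Consider a round with guess $L$ and a fixed set $S'$ of size $k$. By the Chernoff bound,
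$$|\widehat\Phi(S')-\Phi(S')|\le\gamma\max(\Phi^*,L) \tag{5.1}$$
fails with probability at most $2\exp(-\gamma^2ML/(3n))\le2n^{-k-4}$. There are at most $n^k$ sets and at most $2n$ rounds. So (5.1) holds throughout with probability at least $1-1/n$, and we assume this from now on.

*Quality.* If the algorithm stops because $\widehat\Phi(S)\ge L$, then (5.1) implies $L\le2\Phi^*$. Otherwise it stops with $L\le k$. In both cases $\max(\Phi^*,L)\le2\Phi^*+k$. Greedy selection achieves a fraction $1-1/e$ of the maximum of $\widehat\Phi$ [16]. Applying (5.1) twice gives
$$F(S)\ge\Phi(S)\ge\Big(1-\frac1e-\frac\epsilon2\Big)\Phi^*-\frac{\epsilon k}{4}. \tag{5.2}$$

We now bound $\Phi^*\ge\Phi(S^*)$ in three ways. Theorem 4.1 with $J=\lceil144p^{-3}\epsilon^{-2}\rceil$ gives
$$\Phi^*\ge(1-\epsilon/2)OPT-2^{J+2}k/p^2,$$
which proves (a) with $C_{p,\epsilon}=2^{J+2}/p^2+1$. Theorem 4.3 gives (b), because $k\le I(S^*)$ and $6(1-1/e)+1/16<4$. Theorem 4.2 gives $\Phi^*\ge p^2OPT-k/p$. Since the coefficient of $\Phi^*$ in (5.2) exceeds $1/2$, this proves (c).

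*Time.* If $L\le\Phi^*/2$, then $\widehat\Phi(S)\ge(1-1/e)(1-\gamma)\Phi^*\ge L$, and the algorithm stops. Hence the last guess is at least $\max(\Phi^*,k)/4$. By Theorem 4.2, this is at least $p^3\max(OPT,k)/8$. The numbers of polls grow geometrically, so the last round dominates. With inverted lists and buckets, greedy selection takes time linear in $n$, $M$ and the total size of the polls. A round therefore costs $O(M(n+m))$, which gives the stated bound. ∎

**Corollary 5.1.** *In the setting of Theorem 5.2, suppose that $F(S^*)\ge\beta I(S^*)$ for some $\beta>0$. Then the returned set also satisfies*
$$F(S)\ge(1-1/e-2\epsilon)\,OPT-\frac{4k}{\epsilon\beta p^4}.$$
*For the $r$-threshold rule, this holds with $\beta=p^r$.*

*Proof.* Use part (b) and the inequality $4p^{-2}\sqrt{k\,OPT/\beta}\le\epsilon\,OPT+4k/(\epsilon\beta p^4)$. For the $r$-threshold rule, fix $\min(r,\deg v)$ edges at $v$. They are all live with probability at least $p^r$. Conditioning on this cannot lower the probability that $v$ is active, and an active $v$ then adopts. Summing over $v$ gives $F(S^*)\ge p^rI(S^*)$. ∎

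## 6 Conclusion

On undirected networks with edge probabilities bounded below, separating adoption from propagation makes complex contagion approximable. Every monotone adoption rule admits the ratio $1-1/e-\epsilon$, up to a constant number of adopters per seed. Unless $NP\subseteq BPP$, an additive loss of this order is unavoidable, and the guarantee does not extend to general asymmetric probabilities. Our results do not cover the asymmetric weighted cascade probabilities used in the experiments of [11].

Two questions remain open. We do not know whether $C_{p,\epsilon}$ can be made polynomial for all monotone rules. We also do not claim that $1-1/e$ is the best leading constant. It is optimal for general coverage functions [9], but the result of [13] suggests that undirected networks may allow more. Sharper estimates for touching clusters, such as those known on lattices [8], may help with the first question.
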